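\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\begin{frontmatter}

\title{Identification of a perturbed degradation process from its failure time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a degradation process which is the sum of a linear drift, a pure jump subordinator and an independent non-degenerate Brownian motion. An item fails when this process first exceeds a fixed threshold, and only failure times are observed. We prove that, if the drift is positive, the failure time distribution determines the whole process within this nonparametric class, up to the unit of measurement. The same holds with zero drift for the perturbed gamma process, and for every perturbed non-zero self-decomposable subordinator. An arbitrarily short time window is enough. In these cases we obtain a strongly consistent estimator of the law of the process from censored lifetimes. Finally, for each drift which is zero or negative, we construct infinitely many processes having the same failure time distribution.
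\end{abstract}

\end{frontmatter}

\section{Introduction and model}

The two usual degradation models are the Wiener process with drift \cite{Dok} and the gamma process \cite{Hameed}. Bordes, Paroissin and Salami \cite{BPS} proposed to add them, and estimated the three parameters of the sum from inspections of independent items. Paroissin and Rabehasaina \cite{PR} then replaced the gamma process by a general subordinator and studied the resulting failure time. These works go from the degradation to the lifetime. Often, however, the degradation cannot be measured and only lifetimes are recorded. It is then common to fit a threshold model and to interpret its latent process, see Aalen and Gjessing \cite{AG} or Lee and Whitmore \cite{LW}. This raises the question of what lifetimes really say about the degradation.

For monotone wear, part of the information is certainly lost. All jumps larger than the threshold have the same effect. So do the jumps of a compound Poisson process when they all lie between half the threshold and the threshold. Shimizu \cite[Remark C.2]{Shi} notes a similar ambiguity for a random threshold. One would expect noise to make matters worse. We show that Brownian noise can remove the ambiguity completely.

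The degradation and the failure time are defined by
$$\forall t\geq 0,\quad D_t=\mu t+Y_t+\tau B_t,\qquad T=\inf\{t\geq0: D_t>L\}.$$
Here $L>0$, $\mu\in\R$, $\tau>0$, $B$ is a standard Brownian motion and $Y$ is an independent subordinator without drift. Its L\'evy measure $\nu$ is any measure on $(0,\infty]$ such that $\int(1\wedge y)\,\nu(dy)<\infty$; an infinite jump represents a sudden failure. We denote by $\Theta$ the set of all these models $\theta=(L,\mu,\tau,\nu)$. The model of \cite{BPS} corresponds to $\mu=0$ and $\nu(dy)=\alpha y^{-1}e^{-\xi y}dy$. Since $T$ does not depend on the unit in which degradation is measured, two models are called \emph{equivalent} if they give the same law to the process $D/L$.

Our main result (Theorem \ref{main}) is that, if
$$\liminf_{u\to\infty}\Big(\mu u+\int_{(0,\infty)}\sin(uy)\,\nu(dy)\Big)>0,$$
then every model of $\Theta$ with the same survival function on some time interval is equivalent to $\theta$. The condition holds for every $\nu$ when $\mu>0$, and it holds for the perturbed gamma process. One lifetime distribution thus determines the drift, the noise level and all of $\nu$, including the sizes of the jumps which exceed the threshold. For each $\mu\leq0$ there are, on the contrary, models which are not identifiable (Theorem \ref{counter}). The model of \cite{BPS} therefore lies exactly at the critical value of the drift.

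Let us compare with what is known. When a L\'evy process has no jumps towards the threshold, $\E[e^{-qT}]$ is an explicit function of the inverse of its Laplace exponent. Abbring \cite{Abb} bases his identification results, which allow random thresholds and covariates, on this formula. It fails for wear processes because of the overshoot. Chaumont and Doney \cite{CD} and Kwa\'snicki \cite{Kwa} recover a random walk or a L\'evy process from its upward space-time Wiener--Hopf factor, which amounts to using the passage times over all levels. In the inverse first-passage problem of Davis and Pistorius \cite{DP}, the L\'evy process is given and one looks for an initial law and a time change. The closest results that we know belong to inverse spectral theory. Bal and Chou \cite{BC} recover one coefficient of a diffusion from exit time distributions, and Buterin \cite{But} recovers the kernel of a convolution operator on a bounded interval from its Dirichlet eigenvalues. We borrow from this theory the idea of studying the zeros of a characteristic entire function. Our process, however, is killed on one side only, so that these eigenvalues are not given, and they carry no information on the sizes of the large jumps.

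The paper has three further sections. Section \ref{general} contains the identifiability theorems and the estimator. Section \ref{particular} deals with the usual degradation models and with the counterexamples. Section \ref{conclusion} lists some questions left open.

\section{General case}\label{general}

For $\re\lambda\geq0$ and $u\in\R$ we set
$$\phi(\lambda)=\nu(\{\infty\})+\int_{(0,\infty)}(1-e^{-\lambda y})\,\nu(dy),\qquad
\psi(\lambda)=\frac{\tau^2}{2}\lambda^2-\mu\lambda-\phi(\lambda),\qquad S(u)=\mu u+\im\phi(iu).$$
Thus $\E[e^{-\lambda D_t}]=e^{t\psi(\lambda)}$ for $\re\lambda>0$. The function $\phi$ is holomorphic in the open half-plane, and in the closed one
\begin{equation}\label{omega}
|\phi(\lambda)-\phi(\lambda')|\leq\omega(|\lambda-\lambda'|),\qquad \omega(x)=\int_{(0,\infty)}\min(2,xy)\,\nu(dy).
\end{equation}
By dominated convergence, $\omega(0+)=0$ and $\omega(x)=o(x)$ at infinity. We will use the following assumptions:
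\begin{itemize}
\item[$(\mathrm{H}_1)$] $\liminf_{u\to\infty}S(u)>0$;
\item[$(\mathrm{H}_2)$] $S(u)\geq0$ for all large $u$.
\end{itemize}
They do not depend on the unit, and $\mu>0\Rightarrow(\mathrm{H}_1)\Rightarrow(\mathrm{H}_2)\Rightarrow\mu\geq0$. Except in Section \ref{stat}, \emph{we choose the unit so that $\tau^2=2$}, and we write $\mu=2\beta$. The letters $c$ and $C$ denote positive constants which may change from line to line.

\subsection{Failure time distribution}

Let $R(t)=\Pb(T>t)$ and $G(q)=\int_0^\infty e^{-qt}R(t)\,dt$. For $q>0$, let $\Phi(q)$ be the unique positive root of $\psi(\lambda)=q$. We start from a classical result on the spectrally negative process $-D$, see \cite{Ber} and \cite[Chapter 8]{Kyp}. An atom of $\nu$ at infinity only shifts $q$.

\begin{thm}\label{scale}
There are continuous functions $W^{(q)}$ on $[0,\infty)$, $q\in\C$, whose Laplace transforms converge absolutely and equal $1/(\psi(\lambda)-q)$ when $\re\lambda$ is large. They are real for real $q$, and $W^{(q)}(x)$ is entire in $q$, locally uniformly in $x$. For $q>0$,
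\begin{equation}\label{Gq}
G(q)=\frac{W^{(q)}(L)}{\Phi(q)}-\int_0^LW^{(q)}(x)\,dx .
\end{equation}
\end{thm}

We put $q=z^2$ and
$$W(z)=W^{(z^2)}(L),\qquad V(z)=\int_0^LW^{(z^2)}(x)\,dx,\qquad Z(z)=1+z^2V(z).$$
These functions are entire, even, and real on both axes. We shall compare $\psi(\lambda)-z^2$ with
$$P(\lambda)=(\lambda-\beta-z)(\lambda-\beta+z).$$
Let $m\leq M$ be the moduli of the two factors, so that $M\geq\max(|z|,|\lambda-\beta|)$. We have $\psi-z^2-P=-\beta^2-\phi$. Hence by \eqref{omega} there is a function $\epsilon(z)$, tending to $0$ as $|z|\to\infty$, such that for all $\re\lambda\geq0$
\begin{equation}\label{basic}
|\psi(\lambda)-z^2-P(\lambda)|\leq\epsilon(z)M,\qquad\mbox{and so}\qquad |\psi(\lambda)-z^2|\geq \tfrac12 mM\ \mbox{ if } m\geq2\epsilon(z).
\end{equation}
The first lemma continues $\Phi$ to complex arguments. Under $(\mathrm{H}_2)$ the continuation reaches the imaginary axis of the $z$-plane, and this is the only use of that assumption.

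\begin{lem}\label{root}
Let $K\geq0$. Assume that $K+\beta>0$ or that $(\mathrm{H}_2)$ holds. For $r$ large there is a holomorphic function $\Lambda$ on the connected set $\{\re z>K,\ |z|>r\}$ such that $\re\Lambda>0$, $\psi(\Lambda(z))=z^2$, and $\Lambda(z)=z+\beta+o(1)$ uniformly as $|z|\to\infty$. For real $z$, $\Lambda(z)=\Phi(z^2)$.
\end{lem}

\begin{proof}
If $K+\beta>0$, let $Q$ be the disc of centre $z+\beta$ and radius $K+\beta$. It lies in the right half-plane. By \eqref{basic} and Rouch\'e's theorem, $\psi-z^2$ has exactly one zero in $Q$ for large $|z|$.

Otherwise $K=\beta=0$ and $(\mathrm{H}_2)$ holds. Let $Q=\{\re\lambda>0,\ |\lambda-z|<1\}$ and consider $\lambda^2-z^2-s\phi(\lambda)$ for $0\leq s\leq1$. By \eqref{basic} it does not vanish on the circular part of $\partial Q$. At a point $iu$ of $\partial Q$, $|u|$ is large and $u$ has the sign of $\im z$. The imaginary part there is $-2\re z\im z-sS(u)$, which is not zero by $(\mathrm{H}_2)$ since $S$ is odd. By the argument principle, $\psi-z^2$ again has exactly one zero in $Q$.

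In both cases this zero $\Lambda(z)$ is simple and unique, hence holomorphic in $z$ and real for real $z$. By \eqref{basic} it is within $2\epsilon(z)$ of $z+\beta$.
\end{proof}

\begin{lem}\label{asym}
\begin{enumerate}
\item[(a)] As $|z|\to\infty$,
$$zW(z)=e^{\beta L}\sinh(zL)+o\big(e^{L|\re z|}\big),\qquad Z(z)=e^{\beta L}\cosh(zL)+o\big(e^{L|\re z|}\big).$$
\item[(b)] For large $z$ outside the discs $|z-ik\pi/L|<1/L$, $k\in\mathbb{Z}$, we have $|zW(z)|\geq ce^{L|\re z|}$. All large zeros of $W$ are simple and purely imaginary.
\item[(c)] As $z\to+\infty$ on the real axis, $2zW(z)=\Lambda'(z)e^{L\Lambda(z)}+O(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
On and to the right of the line $\re\lambda=|\re z|+|\beta|+1$ we have $m\geq1$. So $\psi-z^2$ has no zero there when $|z|$ is large, and we may invert Laplace transforms on this line. The integral of $m^{-3/2}$ along it is bounded uniformly in $z$. The transform of $W^{(z^2)}(x)-e^{\beta x}\sinh(zx)/z$ satisfies
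$$\Big|\frac1{\psi-z^2}-\frac1P\Big|\leq\frac{2\epsilon(z)}{m^2M}\leq\frac{2\epsilon(z)}{m^2|z|}.$$
The transform of $1+z^2\int_0^xW^{(z^2)}-e^{\beta x}\cosh(zx)$ is
$$(\lambda-\beta)\Big(\frac1{\psi-z^2}-\frac1P\Big)-\frac{\beta+\phi(\lambda)/\lambda}{\psi-z^2},$$
and its modulus is at most $2\epsilon(z)m^{-2}+C|z|^{-1/2}m^{-3/2}$. This proves (a).

The lower bound in (b) follows from (a). By Rouch\'e's theorem each remote disc contains exactly one zero. It is purely imaginary because the set of zeros is invariant under $z\mapsto-\bar z$.

For (c), we move the line in $W(z)=\frac1{2\pi i}\int e^{\lambda L}(\psi-z^2)^{-1}d\lambda$ to $\re\lambda=1$. By \eqref{basic} and the proof of Lemma \ref{root}, the only pole crossed is $\Lambda(z)$. Its residue is $e^{L\Lambda}/\psi'(\Lambda)=\Lambda'e^{L\Lambda}/(2z)$. The remaining integral is at most $C\int m^{-2}|d\lambda|=O(1/z)$.
\end{proof}

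\begin{lem}\label{analytic}
The survival function $R$ is real analytic on $(0,\infty)$.
\end{lem}

\begin{proof}
As a function of the threshold, \eqref{Gq} is continuous and bounded by $1/q$. Its Laplace transform is therefore holomorphic for $\re\lambda>0$, and it is given by Theorem \ref{scale}. Moreover
\begin{equation}\label{repsi}
\re\psi(1+iv)\leq\psi(1)-\tau^2v^2/2 .
\end{equation}
Hence, whatever the value of $\tau>0$, for $q>\max(0,\psi(1))$,
\begin{equation}\label{Gint}
G(q)=\frac1{2\pi i}\int_{\re\lambda=1}\Big(\frac1{\Phi(q)}-\frac1\lambda\Big)\frac{e^{\lambda L}}{\psi(\lambda)-q}\,d\lambda .
\end{equation}
We replace $q$ by $z^2$ and $\Phi(q)$ by $\Lambda(z)$. By \eqref{basic} the result is holomorphic and bounded on a half-plane $\re z>K$. So $G$ has a bounded holomorphic extension to the exterior of a parabola, which contains a sector $|\arg(q-q_0)|\leq3\pi/4$ with $q_0>0$. Now
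$$\int_0^t(t-s)R(s)\,ds=\frac1{2\pi i}\int_{\re q=q_0}e^{qt}G(q)q^{-2}dq,$$
and the line can be moved to the boundary of the sector. The new integral is holomorphic for $|\arg t|<\pi/4$. Since $R$ is right-continuous, it equals the second derivative of this integral.
\end{proof}

\subsection{Identifiability}\label{ident}

\emph{Throughout this subsection, $\theta_1$ and $\theta_2$ are two models of $\Theta$ whose survival functions agree on a set having an accumulation point in $(0,\infty)$.} By Lemma \ref{analytic}, $G_1=G_2$. By \eqref{Gq} and analytic continuation,
\begin{equation}\label{key}
\frac{W_1}{\Lambda_1}-V_1=\frac{W_2}{\Lambda_2}-V_2,\qquad\mbox{that is}\qquad Z_1-\frac{z^2W_1}{\Lambda_1}=Z_2-\frac{z^2W_2}{\Lambda_2},
\end{equation}
on every set $\{\re z>K,\ |z|>r\}$ to which Lemma \ref{root} applies for both models. We set $\eta=\Lambda_1-\Lambda_2$. The drift and the noise level are identified without any assumption.

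\begin{lem}\label{drift}
With the normalization $\tau_1^2=\tau_2^2=2$, we have $L_1=L_2$ and $\beta_1=\beta_2$.
\end{lem}

\begin{proof}
Let $z\to\infty$ along a vertical line with $\re z>\max(|\beta_1|,|\beta_2|)$. By Lemma \ref{asym}(a), the second form of \eqref{key} gives $e^{(\beta_1-z)L_1}-e^{(\beta_2-z)L_2}\to0$. Each term has a constant non-zero modulus. Hence the frequencies $L_1$ and $L_2$ are equal, and so are the moduli.
\end{proof}

From now on we write $L$ and $\beta$ for the common values. Note that $\eta=o(1)$.

\begin{thm}\label{both}
If both $\theta_1$ and $\theta_2$ satisfy $(\mathrm{H}_2)$, they are equivalent.
\end{thm}

\begin{proof}
Here \eqref{key} holds for $\re z>0$, $|z|>r$.

\paragraph{\bf Common zeros}
Let $iu$ be a large zero of $W_2$. Let $z\to iu$ from the right, along a sequence for which $\Lambda_1(z)$ has a limit $\lambda$. This limit is at bounded distance from $iu$, so it is not real. As $1/\Lambda_2$ is bounded, \eqref{key} yields
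$$W_1(iu)=\lambda\,\big(V_1(iu)-V_2(iu)\big).$$
The numbers $W_1(iu)$ and $V_1(iu)-V_2(iu)$ are real. Hence both vanish.

\paragraph{\bf Two functions holomorphic at infinity}
By the previous step and Lemma \ref{asym}(b), the even functions
$$a=\frac{W_1-W_2}{W_2},\qquad b=\frac{V_1-V_2}{W_2}=\frac{Z_1-Z_2}{z^2W_2}$$
are holomorphic for large $|z|$. By Lemma \ref{asym} they tend to $0$ at infinity outside the discs of (b), and also inside by the maximum principle. So they are convergent power series in $z^{-2}$ without constant term. Dividing \eqref{key} by $W_2$ gives $(1+a)/\Lambda_1-b=1/\Lambda_2$, that is
\begin{equation}\label{eta}
\eta=\Lambda_2\,a-\Lambda_1\Lambda_2\,b .
\end{equation}

\paragraph{\bf A parity argument}
Suppose that $a$ and $b$ are not both identically zero. The first term of \eqref{eta}, unless it is identically zero, is asymptotic to a multiple of an odd power of $z$. The second one, unless it is identically zero, is asymptotic to a multiple of an even power. They cannot cancel. So there are $\gamma\neq0$ and an integer $k$ such that, uniformly in $\re z>0$,
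$$\eta\sim\gamma z^{-k}\qquad\mbox{and}\qquad a=O(|z|^{-k-1}).$$
We have $k\geq1$ because $\eta\to0$. On the positive axis, Cauchy's estimates give $\eta'=O(z^{-k-1})$ and $\Lambda_2'\to1$. Then Lemma \ref{asym}(c) shows that
$$1+a=\frac{W_1}{W_2}=\Big(1+\frac{\eta'}{\Lambda_2'}\Big)e^{L\eta}+O(e^{-Lz})=1+L\gamma z^{-k}+o(z^{-k}).$$
This contradicts $a=O(z^{-k-1})$. Therefore $a=b=0$, and $\eta=0$ by \eqref{eta}. So $\psi_1=\psi_2$ on a half-line, hence everywhere.
\end{proof}

We want to remove every assumption on the competing model $\theta_2$. For a positive drift this follows from Lemma \ref{drift}. For a zero drift, as in the perturbed gamma process, we need the following lemma.

\begin{lem}\label{critical}
If $\beta=0$, then $\delta=\phi_1-\phi_2$ satisfies $\delta(iu)\to0$ as $u\to\infty$.
\end{lem}

\begin{proof}
We use the following form of the Phragm\'en--Lindel\"of theorem \cite[Section 6.2]{Boas}. An entire function of exponential type at most $L$ which is bounded on a vertical line is $O(e^{L|\re z|})$ on $\C$. If moreover it tends to $0$ along that line, then by Montel's theorem it tends to $0$ along every vertical line.

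\paragraph{\bf A bound for $W_1-W_2$}
Set $U=z(W_1-W_2)$ and $E=Z_1-Z_2-U$. These entire functions have exponential type at most $L$. Since $U$ is odd and $Z_1-Z_2$ is even, $2U(z)=E(-z)-E(z)$. Identity \eqref{key} can be written
$$E=\frac{z-\Lambda_1}{\Lambda_1}\,U-\frac{z^2}{\Lambda_1\Lambda_2}\,W_2\,\eta .$$
As $z\to\infty$ on the line $\re z=1$, this gives
\begin{equation}\label{zE}
zE=o(1)\,U-\big(\sinh(zL)+o(1)\big)\,\eta .
\end{equation}
On this line $U$ is bounded and $\eta\to0$. So $zE\to0$ on it, and then also on $\re z=-1$. Consequently
\begin{equation}\label{zU}
zU=z^2(W_1-W_2)\longrightarrow0\qquad\mbox{along } \re z=1 .
\end{equation}

\paragraph{\bf An impossible situation}
We claim that there is no sequence $u_n\to\infty$ such that $N_n=|\delta(iu_n)|$ is bounded away from $0$ and
\begin{equation}\label{imposs}
\sup_{\re\lambda=2}\frac{|\delta(\lambda)|}{1+|\lambda|/u_n}=O(N_n),\qquad \delta(iu_n+s)-\delta(iu_n)=o(N_n)\ \mbox{ for each $s$ with } \re s=2 .
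\end{equation}
Indeed, let $z=1+iu_n$. As in Lemma \ref{asym},
$$4z^2\big(W_1(z)-W_2(z)\big)=\frac1{2\pi i}\int_{\re\lambda=2}\frac{4z^2\,\delta(\lambda)\,e^{\lambda L}}{(\psi_1(\lambda)-z^2)(\psi_2(\lambda)-z^2)}\,d\lambda .$$
By \eqref{basic} and \eqref{imposs}, the integrand is at most $CN_nm^{-2}$ in modulus. On the upper half of the line put $\lambda=iu_n+s$. Then $m=|s-1|$, and $\psi_j(\lambda)-z^2\sim2z(s-1)$ for fixed $s$. On the lower half put $\lambda=-iu_n+s$. Then $m\geq|s+1|/3$, and $\psi_j(\lambda)-z^2\sim-2z(s+1)$. We also have
$$\frac1{2\pi i}\int_{\re s=2}\frac{e^{sL}}{(s\mp1)^2}\,ds=Le^{\pm L}.$$
By dominated convergence,
$$4z^2\big(W_1(z)-W_2(z)\big)=L\Big(\delta(iu_n)e^{zL}+\overline{\delta(iu_n)}\,e^{-zL}\Big)+o(N_n).$$
The modulus of the right-hand side is at least $(2L\sinh L-o(1))N_n$. This contradicts \eqref{zU} and proves the claim.

\paragraph{\bf Boundedness of $\delta$}
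Suppose that $\delta$ is unbounded on the imaginary axis. Since $\delta(iu)=o(u)$, the function $|\delta(iu)|/(1+u/n)$ attains its maximum over $[0,\infty)$ at some $u_n$. This maximum tends to infinity with $n$, hence so do $N_n$ and $u_n$. Moreover $|\delta(iv)|\leq N_n\max(1,|v|/u_n)$ for all real $v$. With \eqref{omega}, this gives \eqref{imposs}, which is impossible. So $\delta$ is bounded on the imaginary axis. As its growth is at most linear, it is bounded on $\re\lambda\geq0$ by the Phragm\'en--Lindel\"of theorem.

\paragraph{\bf Convergence to zero}
From $\psi_1(\Lambda_1)=\psi_2(\Lambda_2)$ and \eqref{omega} we get, on $\re z=1$,
$$(\Lambda_1+\Lambda_2)\,\eta=\phi_1(\Lambda_1)-\phi_2(\Lambda_2)=\delta(z)+o(1).$$
Hence \eqref{zE} and \eqref{zU} give
$$z^2E(z)=-\tfrac12\sinh(zL)\,\delta(z)+o(1).$$
In particular $z^2E$ is bounded on this line, and so $|z^2E(z)|\leq Ce^{L|\re z|}$ on $\C$.

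Suppose that $|\delta(iu_n)|\geq c$ with $u_n\to\infty$. By the theorems of Montel and Ascoli, we may pass to a subsequence along which $Lu_n\to\vartheta$ modulo $2\pi$ and, locally uniformly,
$$(iu_n+w)^2E(iu_n+w)\to E_\infty(w)\ \mbox{ on } \C,\qquad \delta(iu_n+w)\to\delta_\infty(w)\ \mbox{ on } \re w\geq0 .$$
We have $E_\infty(w)=-\frac12\sinh(wL+i\vartheta)\,\delta_\infty(w)$ on $\re w=1$. By analyticity and continuity this holds on $\re w\geq0$. The zeros of the hyperbolic sine are simple and lie on the imaginary axis, so $E_\infty$ vanishes at all of them. Thus $\delta_\infty$ extends to an entire function. Since $|E_\infty(w)|\leq Ce^{L|\re w|}$, this extension is bounded outside small discs around the zeros, hence everywhere. By Liouville's theorem it is constant. Then \eqref{imposs} holds, which is impossible.
\end{proof}

We can now state the main result.

\begin{thm}\label{main}
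Let $\theta_1\in\Theta$ satisfy $(\mathrm{H}_1)$ and let $\theta_2\in\Theta$ be arbitrary. If their survival functions agree on a set having an accumulation point in $(0,\infty)$, then $\theta_1$ and $\theta_2$ are equivalent.
\end{thm}

\begin{proof}
By Lemma \ref{drift} the two models have the same $\beta$, and $\beta\geq0$. If $\beta>0$, both satisfy $(\mathrm{H}_2)$. If $\beta=0$, then $S_1(u)-S_2(u)=\im\delta(iu)\to0$ by Lemma \ref{critical}, so both satisfy $(\mathrm{H}_2)$ again. We conclude by Theorem \ref{both}.
\end{proof}

\subsection{Statistical inference}\label{stat}

In this subsection the unit is fixed by giving the value of $L$, and $\tau$ is unknown. Let $\Theta_+$ be the set of models of $\Theta$ with this threshold and with $\mu\geq0$. We observe the failures of $n$ independent items up to a fixed date $t_0>0$. No degradation is measured. Let $R_n(t)$ be the proportion of items still working at time $t\leq t_0$, and set
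$$\mathcal C_n=\Big\{\theta'\in\Theta_+:\ \sup_{t\leq t_0}|R_{\theta'}(t)-R_n(t)|\leq\sqrt{(\log n)/n}\Big\}.$$
We take for $\widehat\theta_n=(L,\widehat\mu_n,\widehat\tau_n,\widehat\nu_n)$ any element of $\mathcal C_n$ such that
$$\min(\widehat\tau_n,1)\geq\tfrac12\sup_{\theta'\in\mathcal C_n}\min(\tau',1),$$
and any element of $\Theta_+$ if $\mathcal C_n$ is empty. This rule keeps the estimator away from the monotone models. A drift is a limit of small jumps, so we describe the wear by the finite measure $\Pi_\theta$ on $[0,\infty]$ which has mass $\mu$ at $0$ and equals $(1-e^{-y})\nu(dy)$ on $(0,\infty]$.

\begin{thm}\label{consistent}
If the true model $\theta\in\Theta_+$ satisfies $(\mathrm{H}_1)$, then almost surely:
\begin{enumerate}
\item[(a)] $\widehat\tau_n\to\tau$, and $\Pi_{\widehat\theta_n}\to\Pi_\theta$ weakly on $[0,\infty]$;
\item[(b)] for every threshold $x>0$, the survival function of the passage time over $x$ under $\widehat\theta_n$ converges uniformly on $[0,\infty)$ to that under $\theta$.
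\end{enumerate}
\end{thm}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\Pb(\theta\notin\mathcal C_n)\leq2n^{-2}$. We work on the almost sure event that $\theta\in\mathcal C_n$ for all large $n$. Then $\liminf\widehat\tau_n>0$, and $R_{\widehat\theta_n}\to R_\theta$ on $[0,t_0]$.

Choose $t_1\in(0,t_0]$ with $R_\theta(t_1)>0$. Every model of $\Theta_+$ satisfies
$$R(t_1)\leq\Pb\Big(\tau\sup_{t\leq t_1}B_t\leq L\Big),\qquad R(t_1)\leq\Pb(D_{t_1}\leq L)\leq\exp\big\{L+t_1\big(\tau^2/2-\Pi([0,\infty])\big)\big\}.$$
So the $\widehat\tau_n$ are bounded, and so are the masses of the $\Pi_{\widehat\theta_n}$. Any subsequence therefore has a further subsequence converging, in the sense of (a), to some $\theta_*\in\Theta_+$.

For $\re\lambda>0$, the function $y\mapsto(1-e^{-\lambda y})/(1-e^{-y})$ is continuous on $[0,\infty]$. Hence along this subsequence the exponents $\psi$ converge on $\re\lambda>0$, and the roots $\Phi(q)$ converge by convexity. By \eqref{repsi}, \eqref{Gint} and dominated convergence, $G(q)$ converges for all large $q$, and this for every threshold. By the continuity theorem for Laplace transforms, the survival functions converge to those of $\theta_*$. The latter are continuous and decrease from $1$ to $0$, so the convergence is uniform. In particular $R_{\theta_*}=R_\theta$ on $[0,t_0]$, and $\theta_*=\theta$ by Theorem \ref{main}. This proves (a) and (b).
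\end{proof}

\section{Particular cases}\label{particular}

The following assumptions are easier to check than $(\mathrm{H}_1)$ and $(\mathrm{H}_2)$:
\begin{itemize}
\item[$(\mathrm{A}_1)$] $\mu>0$;
\item[$(\mathrm{A}_2)$] $\mu=0$ and $\nu$ has on $(0,\infty)$ a density $k(y)/y$, with $k$ non-increasing and $k(0+)>0$ (self-decomposable wear);
\item[$(\mathrm{A}_3)$] $\mu=0$ and $\nu$ has on $(0,\infty)$ a non-increasing density.
\end{itemize}
We know that $(\mathrm{A}_1)\Rightarrow(\mathrm{H}_1)$. Under $(\mathrm{A}_3)$, each period of $\sin(uy)$ gives a non-negative contribution to $S(u)$, so $(\mathrm{A}_3)\Rightarrow(\mathrm{H}_2)$. Under $(\mathrm{A}_2)$, keeping only the first period gives
$$S(u)\geq k(\pi/u)\int_0^\pi\Big(\frac1x-\frac1{x+\pi}\Big)\sin x\,dx,$$
so $(\mathrm{A}_2)\Rightarrow(\mathrm{H}_1)$. We obtain the following conclusions, all up to equivalence.
\begin{itemize}
\item Case 1 -- The perturbed gamma process satisfies $(\mathrm{A}_2)$ with $k(y)=\alpha e^{-\xi y}$. Its lifetime law determines $(\alpha,\xi L,\tau/L)$, and no other model of $\Theta$ produces this law.
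\item Case 2 -- Perturbed inverse Gaussian, stable and tempered stable subordinators satisfy $(\mathrm{A}_2)$, and are identified within $\Theta$.
\item Case 3 -- A Wiener process with positive drift, subject to Poisson shocks whose positive sizes have any distribution, satisfies $(\mathrm{A}_1)$ and is identified within $\Theta$.
\item Case 4 -- A driftless model with exponential shocks, or with any non-increasing shock density, satisfies $(\mathrm{A}_3)$. It is identified among the models satisfying $(\mathrm{H}_2)$.
\end{itemize}

\subsection{Monotone models}

One aim of \cite{BPS} was to decide whether $\tau=0$. The monotone models, for which $\tau=0$ and $\mu\geq0$, do not belong to $\Theta$. They cannot imitate any of the above cases either.

\begin{thm}
If $\theta\in\Theta$ satisfies $(\mathrm{H}_2)$, no monotone model has the same failure time distribution as $\theta$.
\end{thm}

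\begin{proof}
For a monotone model, $R(t)\leq\exp\{\lambda L-t(\mu\lambda+\phi(\lambda))\}$ for all $\lambda>0$. If its drift is positive or its L\'evy measure is infinite, $G$ is therefore entire. Otherwise, let $I$ be the mass of its L\'evy measure $\nu$. Then
$$G(q)=\sum_{j\geq0}\frac{\nu^{*j}([0,L])}{(q+I)^{j+1}},\qquad \nu^{*j}([0,L])\leq e^{\lambda L}\Big(\int e^{-\lambda y}\nu(dy)\Big)^j\quad\mbox{for all }\lambda>0,$$
so $G$ is holomorphic on $\C\setminus\{-I\}$. In both cases $G(-u^2)$ is real for large $u$.

If $\theta$ had the same $G$, its functions $W$, $V$, $\Lambda$ would satisfy $G(z^2)=W(z)/\Lambda(z)-V(z)$ for $\re z>0$, $|z|>r$. Letting $z\to iu$ as in the proof of Theorem \ref{both}, we would get $W(iu)=0$ for all large $u$. This contradicts Lemma \ref{asym}.
\end{proof}

\subsection{Zero or negative drift}

We now show that identifiability holds for all L\'evy measures only when the drift is positive. In particular, some condition on $\nu$ is needed when $\mu=0$.

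\begin{thm}\label{counter}
Let $L>0$, $\tau>0$ and $\mu\leq0$. There is an integrable L\'evy density $f$, for which $T$ is almost surely finite, with the following property. Let $g$ be a real $C^\infty$ function with compact support in $(3L/4,L)$ and with integral zero. Then for all small $\varepsilon>0$ there is a L\'evy density $f_\varepsilon$, equal to $f+\varepsilon g$ on $(0,L)$, such that the models $(L,\mu,\tau,f)$ and $(L,\mu,\tau,f_\varepsilon)$ have the same failure time distribution.
\end{thm}

\begin{proof}
We take $\tau^2=2$, so that $\beta\leq0$. In this proof a hat denotes a Laplace transform, and $u_k=k\pi/L$. We change the density below $L$, and then solve \eqref{Gq} for the change above $L$ which compensates it.

\paragraph{\bf Choice of $f$}
For $\sigma>0$, let $p$ be the probability density with $\hat p(\lambda)=(1+\sigma\sqrt\lambda)^{-6}$. It is a gamma mixture, over $s$, of the stable densities $s(4\pi y^3)^{-1/2}e^{-s^2/(4y)}$. So $y^{3/2}p(y)$ is positive and increasing. Consider the half-discs
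$$Q_k=\{\re\lambda\geq0,\ |\lambda-iu_k|\leq2\rho\},\qquad k\geq1.$$
We have $e^{-2iLu_k}=1$. If $\rho$ is small and $\sigma$ is large, the argument of $1+\sigma\sqrt\lambda$ is uniformly close to $\pi/4$ on the $Q_k$. That of $e^{-2L\lambda}\hat p(\lambda)$ is then uniformly close to $\pi/2$ modulo $2\pi$. We fix such $\rho<1/L$ and $\sigma$, with $2\rho\leq|\beta|$ if $\beta<0$. Thus $\im(e^{-2L\lambda}\hat p(\lambda))\geq c|\lambda|^{-3}$ on the $Q_k$.

Let $p_0\geq0$ be smooth, with compact support in $(L/2,\infty)$, and positive on $[3L/4,3L]$. After multiplication by a small constant, $\int p_0\leq1$ and $|\hat p_0(\lambda)|\leq\frac c2|\lambda|^{-3}$ for $\re\lambda\geq0$. We set
$$f=\kappa\big(p_0+p(\cdot-2L)\big),$$
where $\kappa>0$ will be chosen small. Then $|\hat f|\leq2\kappa$ on $\re\lambda\geq0$, and with a constant $c$ depending on $\kappa$,
\begin{equation}\label{fprop}
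\im\hat f(\lambda)\geq c|\lambda|^{-3}\ \mbox{ on the } Q_k,\qquad f(y)\geq cy^{-3/2}\ \mbox{ for } y\geq3L/4 .
\end{equation}
The jumps have infinite mean, so $D_t\to\infty$ and $T$ is almost surely finite.

\paragraph{\bf A lower bound for the scale function}
Let $I=\int f$, $\zeta^2=q+\beta^2+I$ and $w(x)=e^{\beta x}\sinh(\zeta x)/\zeta$. We have $\psi(\lambda)-q=(\lambda-\beta)^2-\zeta^2+\hat f(\lambda)$. We expand its inverse in powers of $\hat f$. Since $f*f$ vanishes on $[0,L]$,
\begin{equation}\label{explicit}
W^{(q)}=w-f*w*w\qquad\mbox{on }[0,L].
\end{equation}
This formula holds for every L\'evy density of mass $I$ which vanishes on $(0,L/2)$.

At $x=L$, the last term is at most $C\kappa e^{L|\re\zeta|}(1+|\zeta|)^{-2}$ in modulus. We fix $\kappa\leq\rho^2/2$ so small that it is less than $|w(L)|/2$ outside the discs $|\zeta-iu_k|<\rho$, $k\in\mathbb{Z}\setminus\{0\}$. Outside these discs we then have
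$$|W^{(q)}(L)|\geq ce^{L|\re\zeta|}/(1+|\zeta|).$$
As in Lemma \ref{asym}, each disc contains exactly one zero $\zeta_k$, which is purely imaginary. The minimum principle applied to $W^{(q)}(L)/(\zeta-\zeta_k)$ gives $|W^{(q)}(L)|\geq c|\re\zeta|/|\zeta|$ in the discs.

Now let $q=\psi(\lambda)$ with $\re\lambda\geq0$. Then $\zeta^2=(\lambda-\beta)^2+\hat f(\lambda)$, and we can choose the sign of $\zeta$ so that $|\zeta-\lambda+\beta|\leq\sqrt{2\kappa}\leq\rho$. Suppose that $\zeta$ lies in a disc; by symmetry we may assume $k\geq1$. This is impossible if $\beta<0$. If $\beta=0$, then $\lambda\in Q_k$ and, by \eqref{fprop},
$$2\re\zeta\,\im\zeta=\im\lambda^2+\im\hat f(\lambda)\geq c|\lambda|^{-3}.$$
In all cases we obtain
\begin{equation}\label{lower}
\big|e^{-L\lambda}W^{(\psi(\lambda))}(L)\big|\geq c(1+|\lambda|)^{-5},\qquad\re\lambda\geq0 .
\end{equation}

\paragraph{\bf The new exponent}
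We use the variable $s=\sqrt\lambda$, which runs over the closed sector $\Sigma=\{|\arg s|\leq\pi/4\}$. The function $\Psi(s)=\psi(s^2)$ extends from $\Sigma$ to a holomorphic function on $\C\setminus\{-1/\sigma\}$. Within distance $c(1+|s|)^{-1}$ of $\Sigma$, for $c$ small, $\re s^2$ is bounded below and $\zeta=s^2+O(1)$ for $q=\Psi(s)$. So $e^{-Ls^2}W^{(\Psi(s))}(L)$ is bounded there, and its derivative is $O(1+|s|)$ after reducing $c$. By \eqref{lower}, its modulus is therefore at least a constant times $(1+|s|)^{-10}$ on
$$\Sigma_c=\{s:\ \mathrm{dist}(s,\Sigma)<c(1+|s|)^{-11}\}$$
for $c$ small enough.

Call a function of $s$, depending on small $\varepsilon$, \emph{negligible} if it is holomorphic on some $\Sigma_c$ independent of $\varepsilon$, real for real $s$, and bounded there by $C_N\varepsilon(1+|s|)^{-N}$ for every $N$. Let $\tilde f=f+\varepsilon g$. For small $\varepsilon$ it is a L\'evy density of mass $I$, with exponent $\tilde\psi=\psi+\varepsilon\hat g$. Until the end of the proof, $W$ and $V$ stand for $W^{(q)}(L)$ and $\int_0^LW^{(q)}$ at $q=\Psi(s)$. We write $\tilde W$ and $\tilde V$ for the same quantities for $\tilde f$, at the same $q$. By \eqref{explicit},
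$$\tilde W-W=-\varepsilon\,(g*w*w)(L),\qquad \tilde V-V=-\varepsilon\,(g_1*w*w)(L),\qquad g_1(y)=\int_0^yg .$$
Both $g$ and $g_1$ are smooth with compact support in $(0,L)$. For $|\zeta|\geq1$, $(w*w)(x)$ is a combination of $e^{(\beta\pm\zeta)x}$ and $xe^{(\beta\pm\zeta)x}$ with bounded coefficients. Repeated integration by parts shows that $e^{-Ls^2}(\tilde W-W)$ and $e^{-Ls^2}(\tilde V-V)$ are negligible. Hence $(\tilde W-W)/W$ and $(\tilde V-V)/W$ are negligible too. For small $\varepsilon$ we can thus define
\begin{equation}\label{h}
h(s)=s\left(\frac{\tilde W}{W+s^2(\tilde V-V)}\right)^{1/2},\qquad\mbox{so that}\qquad\frac{\tilde W}{h(s)^2}-\tilde V=\frac W{s^2}-V .
\end{equation}
The function $h(s)-s$ is negligible and $h(0)=0$. We reduce $c$ and apply Rouch\'e's theorem on the disc of centre $s\in\Sigma_c$ and radius $c(1+|s|)^{-11}$. For small $\varepsilon$ it contains a unique point $\chi(s)$ such that $h(\chi(s))=s$. The function $\chi(s)-s$ is negligible and $\chi(0)=0$. Since $\Psi'$ has polynomial growth and $\varepsilon\hat g(s^2)$ is negligible, the function
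$$F(s)=\Psi(\chi(s))-\Psi(s)-\varepsilon\hat g(s^2)$$
is negligible, and $F(0)=0$. We set
$$\psi_\varepsilon(\lambda)=\Psi\big(\chi(\sqrt\lambda)\big)=\tilde\psi(\lambda)+F(\sqrt\lambda).$$
For large real $\lambda$, take $s=\chi(\sqrt\lambda)$ in \eqref{h}. Then $q=\psi_\varepsilon(\lambda)$ and $\Phi(q)=s^2$, so that by \eqref{Gq}
\begin{equation}\label{same}
\tilde W/\lambda-\tilde V=G(q).
\end{equation}

\paragraph{\bf The new L\'evy density}
Let $J(u)=F(\sqrt{iu})$ and $\ell(y)=\frac1{2\pi}\int_\R e^{iuy}J(u)\,du$. The function $\ell$ is real and continuous. It vanishes for $y<0$, and its Laplace transform is $F(\sqrt\lambda)$. By Cauchy's estimates, for every $N$,
$$|J'(u)|\leq C_N\varepsilon|u|^{-1/2}(1+|u|)^{-N},\qquad |J''(u)|\leq C_N\varepsilon|u|^{-3/2}(1+|u|)^{-N}.$$
We integrate by parts once on $\R$, and once more on $|u|>1/y$. This gives
\begin{equation}\label{ell}
|\ell(y)|\leq C\varepsilon y^{-3/2}.
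\end{equation}
In particular $\ell$ is integrable and $\int\ell=F(0)=0$.

Let us show that $\ell$ vanishes on $(0,L)$. We compare \eqref{same} with $\tilde W/\tilde\Phi(q)-\tilde V=\tilde G(q)$. Both $G(q)$ and $\tilde G(q)$ lie in $[0,1/q]$, while $q\sim\lambda^2$ and $\tilde W\geq ce^{L\lambda}/\lambda$. Hence $\tilde\Phi(q)-\lambda=O(\lambda^2e^{-L\lambda})$, and
$$\hat\ell(\lambda)=q-\tilde\psi(\lambda)=\tilde\psi(\tilde\Phi(q))-\tilde\psi(\lambda)=O(\lambda^3e^{-L\lambda}),\qquad\lambda\to+\infty .$$
For $x<L$, the entire function $\int_0^xe^{\lambda(x-y)}\ell(y)\,dy$ is therefore bounded on the positive axis. It is also bounded on $\re\lambda\leq0$ and has exponential type. By the Phragm\'en--Lindel\"of theorem in the two remaining quadrants it is constant, and letting $\lambda\to-\infty$ shows that it is zero. So $\ell=0$ on $(0,L)$.

Finally let $f_\varepsilon=\tilde f+\ell$. By \eqref{fprop} and \eqref{ell}, it is non-negative for small $\varepsilon$. It has mass $I$, and its exponent is $\psi_\varepsilon$. It equals $\tilde f$ on $(0,L)$, so by \eqref{explicit} it has the same scale functions as $\tilde f$ on $[0,L]$. By \eqref{Gq}, the left-hand side of \eqref{same} is then the Laplace transform at $q$ of the survival function associated with $f_\varepsilon$. It equals $G(q)$ for all large $q$, which completes the proof.
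\end{proof}

\section{Concluding remarks}\label{conclusion}

Under $(\mathrm{H}_1)$, and in particular for the perturbed gamma process, lifetimes at one threshold determine a Brownian-perturbed degradation process up to its unit. They also determine the lifetimes at any other given multiple of that threshold. The proofs rely on analytic continuation, and Theorem \ref{consistent} gives no rate. We expect the rate to be very slow, so that inspections remain valuable for precision. When $\mu\leq0$ we have not described the identifiable models one by one. Thresholds which vary from item to item, and repairs modelled by negative jumps, are also left open.

\end{document}
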